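# THE WORST-CASE OBJECTIVE ERROR OF THE UZAWA METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case objective error of the last primal iterate of the Uzawa method for linearly constrained strongly convex minimization. Suppose that a saddle point $(x^*,\lambda^*)$ exists, the initial multiplier is zero, and the step size $\beta$ is fixed in $(0,2/L)$, where $L$ is the usual bound on the Lipschitz constant of the dual gradient. As $k\to\infty$, the supremum of $|f(x^k)-f(x^*)|/\|\lambda^*\|^2$ over all such problems is
$$\frac{3\sqrt3}{4\beta k}\Big(1-\frac{91\pi^2}{108\ln k}+o\Big(\frac1{\ln k}\Big)\Big).$$
The complementarity residual obeys the same formula. The upper bound covers equality and inequality constraints, and the matching examples have two variables and two equality constraints. For $\beta\le1/L$, the leading term is an upper bound at every iteration. We also show that the accelerated Uzawa methods of Tao and Yuan do not improve the order $1/k$ of this last-iterate error.

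*Key words and phrases.* Uzawa method, last iterate, objective error, complementarity, sharp worst-case bound.

## 1. Introduction

This paper concerns the problem
$$\min\{f(x):\ Ax=b\ (\text{or }Ax\le b),\ x\in\mathcal X\},\tag{1.1}$$
in which $f:\mathbb R^n\to\mathbb R$ is strongly convex with modulus $\sigma$ and possibly nonsmooth, $A\in\mathbb R^{m\times n}$, and $\mathcal X$ is closed and convex. Put
$$\mathcal L(x,\lambda)=f(x)+\langle\lambda,Ax-b\rangle,\qquad x(\lambda)=\arg\min_{x\in\mathcal X}\mathcal L(x,\lambda).$$
The multiplier ranges over $\Lambda=\mathbb R^m$ for equalities and over $\Lambda=\mathbb R^m_+$ for inequalities. Let $\mathcal P_L$ be the class of problems (1.1), in all dimensions, that have a saddle point $(x^*,\lambda^*)$ and satisfy $\|A^\top A\|/\sigma\le L$. Started from the zero multiplier, the Uzawa method [1] with step size $\beta\in(0,2/L)$ is
$$\lambda^0=0,\qquad x^k=x(\lambda^k),\qquad \lambda^{k+1}=P_\Lambda[\lambda^k+\beta(Ax^k-b)],\tag{1.2}$$
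where $P_\Lambda$ is the Euclidean projection onto $\Lambda$.

Tao and Yuan [12] equipped (1.2) with a step-size test that does not use $\sigma$. They proved that the Lagrangian residual $\mathcal L(x^*,\lambda^*)-\mathcal L(x^k,\lambda^k)$ is $O(1/k)$, and obtained $O(1/k^2)$ for accelerated variants. Their experiments, which start from the zero multiplier, stop on a different quantity: complementarity products of the form $|\langle\lambda^k,Ax^k-b\rangle|$. This product is exactly what separates the Lagrangian value from the objective value $f(x^k)$. We ask how large the product and the objective error can be. That is, we study
$$\mathcal E_k=\sup\frac{|f(x^k)-f(x^*)|}{\|\lambda^*\|^2},\qquad \mathcal C_k=\sup\frac{|\langle\lambda^k,Ax^k-b\rangle|}{\|\lambda^*\|^2},\tag{1.3}$$
where the suprema run over all problems in $\mathcal P_L$ and their saddle points with $\lambda^*\ne0$.

For the Lagrangian residual, the corresponding question has a simple answer. With equality constraints and $\beta\le1/L$, the supremum is $L/(4k\beta L+2)$, and one variable suffices to attain it [4]. Less is known about the objective error. Bounds derived from the dual residual give $O(1/\sqrt k)$ for (1.2) and $O(1/k)$ for its accelerated version; see [2, 8, 9]. The order $O(1/k)$ for (1.2) itself was obtained by Necoara and Patrascu [9] for equality constraints, and by Kim and Fessler [6] in a composite setting. For $\beta=1/L$, the estimates in [6, Section 4] give $f(x^{k+1})-f(x^*)\le8L\|\lambda^*\|^2/k$. To our knowledge, the best constant has not been identified.

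Our main result is that, for each fixed $\beta\in(0,2/L)$, both $\mathcal E_k$ and $\mathcal C_k$ have the expansion
$$\frac{K}{\beta k}\Big(1-\frac{\gamma}{\ln k}+o\Big(\frac1{\ln k}\Big)\Big),\qquad K=\frac{3\sqrt3}4,\quad \gamma=\frac{91\pi^2}{108},\tag{1.4}$$
as $k\to\infty$. In particular, neither is a rational function of $k$. Since $\gamma\approx8.3$, the constant $K$ is approached very slowly.

The extremal examples are planar and depend on $k$. In the first $o(k)$ iterations, the multipliers travel through the angle $2\pi/3$ around $\lambda^*$ while hardly approaching it. They then follow a straight segment to a point near $\frac32\lambda^*$. In the last $o(k)$ iterations, the residual $Ax^j-b$ turns through a right angle while hardly shrinking. The two rotations contribute $16\pi^2/27$ and $\pi^2/4$ to $\gamma$.

Several ingredients have precedents. Section 3 uses monotonicity and energy estimates of a familiar kind [9, 13, 15], and the examples are certified by the interpolation conditions of [14]. Spiraling gradient trajectories of convex functions appear in [3]. Jeong and Hong [5] use a planar trajectory with a slowly turning gradient to prove lower bounds for step-size schedules. What is new here is the extremal geometry for (1.3), the exact cost of its two rotations, and the proof that no other trajectory is worse to this order.

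Section 2 collects known facts. Section 3 proves the bound $K/(\beta k)$ for $\beta\le1/L$. Sections 4 and 5 prove the upper and lower bounds in (1.4). Section 6 treats the accelerated methods, and Section 7 lists some open questions.

## 2. Preliminaries

Let $F(\lambda)=-\mathcal L(x(\lambda),\lambda)$ be the negative of the dual function. Then $\lambda^*$ minimizes $F$ over $\Lambda$, and $F(\lambda^*)=-f(x^*)$.

**Lemma 2.1.** *For a problem in $\mathcal P_L$, the function $F$ is convex and differentiable on $\mathbb R^m$, with $\nabla F(\lambda)=b-Ax(\lambda)$. For all $u,v$,*
$$F(u)\ge F(v)+\langle\nabla F(v),u-v\rangle+\tfrac1{2L}\|\nabla F(u)-\nabla F(v)\|^2,\tag{2.1}$$
$$\langle\nabla F(u)-\nabla F(v),u-v\rangle\ge\tfrac1L\|\nabla F(u)-\nabla F(v)\|^2.\tag{2.2}$$

*Proof.* See [11, Theorem 1] and [10, Theorem 2.1.5]. □

The next lemma is the interpolation theorem of [14], in a form that also supplies the primal problem.

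**Lemma 2.2.** *Let $\mu>0$, and let finitely many triples $(z_j,g_j,F_j)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$ satisfy*
$$Q(l,j):=F_l-F_j-\langle g_j,z_l-z_j\rangle-\tfrac\mu2\|g_l-g_j\|^2\ge0\quad\text{for all }l,j.\tag{2.3}$$
*Then there is a problem (1.1) with equality constraints, $A=-I$, $b=0$, $\mathcal X=\mathbb R^2$ and $\sigma=\mu$, for which $F(z_j)=F_j$ and $\nabla F(z_j)=g_j$ for all $j$.*

*Proof.* Take $f(x)=\max_l\{\langle z_l,x\rangle-F_l+\frac\mu2\|x-g_l\|^2\}$. At $x=g_j$, the $j$th term exceeds the $l$th by $Q(l,j)$. Hence $z_j\in\partial f(g_j)$, so $x(z_j)=g_j$ and $F(z_j)=F_j$. □

*Remark 2.1.* Replacing $f$ by $f/\beta$ and $\lambda$ by $\lambda/\beta$ changes the step size to $1$, changes $L$ to $\beta L$, and multiplies the ratios in (1.3) by $\beta$. We therefore take $\beta=1$ in all lemmas and proofs below. Replacing $f(x),\mathcal X,b$ by $f(Rx)/R^2,\mathcal X/R,b/R$ divides all iterates and saddle points by $R$ and preserves these ratios. Thus a nonzero $\lambda^*$ may be assumed to have norm one.

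## 3. A worst-case $O(1/k)$ bound with the constant $3\sqrt3/4$

Let $\beta=1$ and $0<L<2$. For the iterates (1.2), define
$$d_j=\lambda^j-\lambda^{j+1},\qquad \nu_{j+1}=d_j-\nabla F(\lambda^j),\qquad s_{j+1}=\nabla F(\lambda^{j+1})+\nu_{j+1},$$
and $r_j=\|\lambda^j-\lambda^*\|$. The characterization of the projection gives
$$\langle\nu_{j+1},z-\lambda^{j+1}\rangle\le0\quad\text{for all }z\in\Lambda.\tag{3.1}$$
For equality constraints, $\nu_j=0$ and $s_j=d_j=b-Ax^j$.

**Lemma 3.1.** *For $j\ge0$ and $k\ge1$,*
$$\|d_j\|^2-\|s_{j+1}\|^2\ge(\tfrac2L-1)\|d_j-s_{j+1}\|^2,\qquad\|d_{j+1}\|\le\|s_{j+1}\|,\tag{3.2}$$
$$r_j^2-r_{j+1}^2\ge(1-\tfrac L2)\|d_j\|^2,\tag{3.3}$$
$$\langle\lambda^*,s_k\rangle\le f(x^k)-f(x^*)\le\langle\lambda^k,s_k\rangle=-\langle\lambda^k,Ax^k-b\rangle.\tag{3.4}$$

*Proof.* Since $d_j-s_{j+1}=\nabla F(\lambda^j)-\nabla F(\lambda^{j+1})$, the first part of (3.2) restates (2.2). The second follows from nonexpansiveness of $P_\Lambda$, because $\lambda^{j+1}$ and $\lambda^{j+2}$ are the projections of $\lambda^{j+1}+\nu_{j+1}$ and $\lambda^{j+1}-\nabla F(\lambda^{j+1})$.

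Put $u=\nabla F(\lambda^j)-\nabla F(\lambda^*)$. By (3.1), the optimality of $\lambda^*$, and (2.2),
$$\langle d_j,\lambda^{j+1}-\lambda^*\rangle\ge\langle u,\lambda^j-\lambda^*-d_j\rangle\ge\tfrac1L\|u\|^2-\|u\|\|d_j\|\ge-\tfrac L4\|d_j\|^2.$$
This gives (3.3).

Since $\Lambda$ is a cone, (3.1) implies $\langle\nu_k,\lambda^k\rangle=0$ and $\langle\nu_k,\lambda^*\rangle\le0$. Now (3.4) follows from $\mathcal L(x^k,\lambda^k)\le f(x^*)\le\mathcal L(x^k,\lambda^*)$. □

Fix $k\ge1$ and set
$$a_j=\|d_j\|^2\ \ (j<k),\qquad a_k=\|s_k\|^2,\qquad e_j=a_j-a_k,\qquad\kappa=\max\Big\{0,\frac{L-1}{2-L}\Big\}.$$
By (3.2), $e_0\ge e_1\ge\dots\ge e_k=0$.

**Lemma 3.2.** *If $z\in\Lambda$ and $F(z)\le F(\lambda^k)$, then for $0\le j<k$,*
$$\|\lambda^j-z\|^2-\|\lambda^{j+1}-z\|^2\ge(2(k-j)-1)a_k+2\sum_{l=j+1}^ke_l-\kappa e_j.\tag{3.5}$$

*Proof.* First let $z\in\Lambda$ be arbitrary. Add the convexity inequality $F(z)\ge F(\lambda^j)+\langle\nabla F(\lambda^j),z-\lambda^j\rangle$, inequality (2.1) with $(u,v)=(\lambda^j,\lambda^{j+1})$, and (3.1). The result is
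$$F(z)-F(\lambda^{j+1})\ge\langle d_j,z-\lambda^{j+1}\rangle-\langle d_j-s_{j+1},d_j\rangle+\tfrac1{2L}\|d_j-s_{j+1}\|^2.$$
Completing squares, and then using (3.2), we get
$$\begin{aligned}\|\lambda^j-z\|^2-\|\lambda^{j+1}-z\|^2&\ge2(F(\lambda^{j+1})-F(z))+\|s_{j+1}\|^2+(\tfrac1L-1)\|d_j-s_{j+1}\|^2\\&\ge2(F(\lambda^{j+1})-F(z))+a_{j+1}-\kappa(a_j-a_{j+1}).\end{aligned}\tag{3.6}$$
At index $l$ with $z=\lambda^l$, this reads
$$2(F(\lambda^l)-F(\lambda^{l+1}))\ge a_l+a_{l+1}-\kappa(a_l-a_{l+1}).$$
Sum over $j<l<k$ and substitute into (3.6). When $F(z)\le F(\lambda^k)$, the last line of (3.6) is at least $2\sum_{l=j+1}^ka_l-a_k-\kappa e_j$, which is the right-hand side of (3.5). □

**Theorem 3.1.** *For a problem in $\mathcal P_L$ and $0<\beta\le1/L$, the iterates (1.2) satisfy, for every $k\ge1$,*
$$-\frac{\|\lambda^*\|^2}{\beta k}\le f(x^k)-f(x^*)\le|\langle\lambda^k,Ax^k-b\rangle|\le\frac{3\sqrt3}{4}\,\frac{\|\lambda^*\|^2}{\beta k}.$$

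*Proof.* Here $\kappa=0$. Put $t=k\|s_k\|$. Summing (3.5) with $z=\lambda^*$ gives $r_k^2+t^2\le\|\lambda^*\|^2$. By (3.4), this settles the first two inequalities and the case $\lambda^*=0$.

If $\|\lambda^*\|=1$, then $k|\langle\lambda^k,s_k\rangle|\le(1+r_k)t$. The identity
$$(1+r)t=\frac{\sqrt3}4+\frac{\sqrt3}2(r^2+t^2)-\frac{\sqrt3}2\Big(t-\frac{1+r}{\sqrt3}\Big)^2-\frac1{\sqrt3}\Big(r-\frac12\Big)^2\tag{3.7}$$
shows that this is at most $K$. □

*Remark 3.1.* If $m=1$ and $\beta\le1/L$, the iteration map is nondecreasing, so $\lambda^k$ stays between $0$ and $\lambda^*$. The constant $K$ can then be replaced by $1$. Thus at least two constraints are needed to approach $K$ for these step sizes.

## 4. A logarithmic improvement of the upper bound

We now allow all $0<L<2$. The first lemma retains the terms that were discarded in Theorem 3.1.

**Lemma 4.1.** *There are an integer $j_0$ and positive weights $w_l=2l+O(1)$, depending only on $L$, such that for $k>j_0$,*
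$$r_k^2+(k-j_0)^2a_k+\sum_{l=0}^kw_le_l\le r_0^2.\tag{4.1}$$

*Proof.* Let $c=1-L/2$ and $p=\lceil\kappa\rceil+1$, and choose $j_0\ge2p(\kappa+1)/c$. Sum (3.3) over $j<j_0$, and sum (3.5) with $z=\lambda^*$ over $j_0\le j<k$. This gives
$$r_0^2-r_k^2\ge c\sum_{l<j_0}e_l+(k-j_0)^2a_k+\sum_{l=j_0}^k(2(l-j_0)-\kappa)e_l.$$
The coefficients in the last sum are at least $-\kappa$, and all but the first $p$ are at least $1$. Half of the first term is at least $p(\kappa+1)e_{j_0}$, which suffices to raise those $p$ coefficients to at least $1$. We may therefore take $w_l=c/2$ for $l<j_0$, and $w_l=\max\{1,2(l-j_0)-\kappa\}$ otherwise. □

The second lemma limits how far a trajectory can turn without changing its speed.

**Lemma 4.2.** *Suppose that vectors $U_l,g_l$ and numbers $S_l$ satisfy, for $i<l\le j$,*
$$U_l=U_{l-1}+g_l,\qquad S_l=S_{l-1}+\|g_l\|^2,\qquad\langle g_l,U_{l-1}\rangle\ge S_{l-1}>0.$$
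*Put $v_l=S_l/\|U_l\|$. Then*
$$\angle(U_i,U_j)^2\le\ln\frac{v_j}{v_i}\cdot\ln\frac{\|U_j\|}{\|U_i\|}.$$

*Proof.* Interpolate $U$ and $S$ linearly between integers. On each piece, $S'=\|U'\|^2$ and $\langle U',U\rangle\ge S>0$. Let $r=\|U\|$, $v=S/r$ and $\omega=\|(U/r)'\|$. Then $r'\ge v$ and $S'=(r')^2+r^2\omega^2$, so
$$v'=\frac{S'-vr'}r\ge r\omega^2.$$
Hence $(\ln v)'(\ln r)'\ge\omega^2$, and both factors are nonnegative. The angle is at most $\int\omega$, and the Cauchy–Schwarz inequality finishes the proof. □

**Theorem 4.1.** *Fix $L>0$ and $\beta\in(0,2/L)$. As $k\to\infty$,*
$$\max\{\mathcal E_k,\mathcal C_k\}\le\frac K{\beta k}\Big(1-\frac{\gamma-o(1)}{\ln k}\Big).$$

*Proof.* By (3.4) and (4.1), $\mathcal E_k\le\max\{\mathcal C_k,1/(k-j_0)\}$. Since $K>1$, it suffices to treat $\mathcal C_k$.

Write $\ell=\ln k$. If the claim fails, there are $\gamma'<\gamma$ and, for infinitely many $k$, problems with $\|\lambda^*\|=1$ and
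$$k|\langle\lambda^k,s_k\rangle|\ge K(1-\gamma'/\ell).\tag{4.2}$$
All limits below are taken along this sequence, and vector errors are measured in norm.

*Step 1: the shape of the trajectory.* Put $t=k\|s_k\|$ and $X=\sum_{l=0}^kw_le_l$. By (4.1), $r_k^2+t^2\le1-X+O(1/k)$. The left-hand side of (4.2) is at most $\|\lambda^k\|t\le(1+r_k)t$. Thus (3.7) yields
$$X\le\frac{3\gamma'}{2\ell}+O(1/k),\qquad r_k\to\frac12,\qquad t\to\frac{\sqrt3}2.\tag{4.3}$$
Moreover, the Cauchy–Schwarz and triangle inequalities just used are asymptotically tight. Hence
$$\lambda^k=\tfrac32\lambda^*+o(1),\qquad s_k/\|s_k\|=\pm\lambda^*+o(1).\tag{4.4}$$
Since $e_j\sum_{l\le j}w_l\le X$, we also have, uniformly in $j$,
$$e_j=O\big((j+1)^{-2}\ell^{-1}\big).\tag{4.5}$$
In particular, $\sum_je_j\to0$.

Sum (3.5) with $z=\lambda^*$ over the indices from $j$ onward, and separately over those below $j$. We obtain
$$r_k^2+(k-j)^2a_k-o(1)\le r_j^2\le1-k^2a_k+(k-j)^2a_k+o(1).$$
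Therefore, uniformly for $0\le j\le k$,
$$r_j^2=\tfrac14+\tfrac34(1-j/k)^2+o(1).\tag{4.6}$$

Let $p=\lceil k/\ell\rceil$ and $p\le j\le k$. Summing (3.5) with $z=\lambda^k$ gives $\|\lambda^j-\lambda^k\|^2\ge(k-j)^2a_k-o(1)$. On the other hand, (4.5) gives
$$\|\lambda^j-\lambda^k\|\le\sum_{l=j}^{k-1}(\sqrt{a_k}+\sqrt{e_l})\le(k-j)\sqrt{a_k}+O(\ell^{-1/2}\ln\ell).$$
These two bounds determine $\|\lambda^j-\lambda^k\|$. Combining them with (4.4), (4.6) and the law of cosines, we find
$$\|\lambda^j-\lambda^k\|=\tfrac{\sqrt3}2(1-j/k)+o(1),\qquad\langle\lambda^j-\lambda^k,\lambda^*\rangle=o(1)\qquad(p\le j\le k).\tag{4.7}$$

By monotonicity of $e_j$, we have $X\ge X_1+X_2$, where
$$X_1=\sum_{j<p}w_j(e_j-e_{k-p}),\qquad X_2=e_{k-p}\sum_{j\le k-p}w_j=(1+o(1))k^2e_{k-p}.$$

*Step 2: the initial rotation.* By (4.4), (4.6) and (4.7), $r_p\to1$ and $\langle\lambda^p-\lambda^*,\lambda^*\rangle\to\frac12$. Since $\lambda^0-\lambda^*=-\lambda^*$, the angle between $\lambda^0-\lambda^*$ and $\lambda^p-\lambda^*$ tends to $2\pi/3$.

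The vertices of the polygon $\lambda^0,\dots,\lambda^p$ are at distance $1+o(1)$ from $\lambda^*$, and its edges have length at most $\sqrt{a_0}=o(1)$. It therefore stays outside a ball of radius $1-o(1)$ about $\lambda^*$, and its length is at least $2\pi/3-o(1)$.

Now $\|d_j\|\le\sqrt{a_{k-p}}+\sqrt{e_j-e_{k-p}}$ for $j<p$, and $p\sqrt{a_{k-p}}=O(1/\ell)$. Thus
$$\Big(\frac{2\pi}3-o(1)\Big)^2\le\Big(\sum_{j<p}\sqrt{e_j-e_{k-p}}\Big)^2\le X_1\sum_{j<p}\frac1{w_j}\le X_1\Big(\frac\ell2+O(1)\Big).$$
Consequently,
$$\ell X_1\ge\frac{8\pi^2}9-o(1).\tag{4.8}$$

*Step 3: the final rotation.* For $1\le j\le N:=\lfloor k/2\rfloor$, put
$$g_j=\frac{d_{k-j}}{\|s_k\|},\qquad U_j=g_1+\dots+g_j=\frac{\lambda^{k-j}-\lambda^k}{\|s_k\|},\qquad\varepsilon_j=\frac{e_{k-j}}{a_k}.$$
Then $\|g_j\|^2=1+\varepsilon_j$, and $0\le\varepsilon_j\le\varepsilon_N=O(1/\ell)$ by (4.5). Define
$$\delta=\tfrac12(1+\kappa)\varepsilon_N,\qquad S_j=\sum_{l=1}^j\|g_l\|^2-\delta.$$
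For large $k$ we have $S_1>0$. Inequality (3.5), at index $k-j$ with $z=\lambda^k$, gives $\langle g_j,U_{j-1}\rangle\ge S_{j-1}$ for $2\le j\le N$. Hence Lemma 4.2 applies.

From $S_j\le\langle g_j,U_j\rangle$ and $\|U_j\|\le\sum_{l\le j}\|g_l\|^2$ we obtain
$$1-\delta/j\le v_j\le\sqrt{1+\varepsilon_j},\qquad\|U_j\|=j(1+O(1/\ell)).$$
Therefore, for $1\le i<j\le N$,
$$\angle(U_i,U_j)^2\le\Big(\frac{\varepsilon_j}2+O\Big(\frac1{i\ell}\Big)\Big)\Big(\ln\frac ji+O(1)\Big).\tag{4.9}$$

By (3.2), $\|d_{k-1}-s_k\|^2=O(\varepsilon_1a_k)$. So (4.4) gives $U_1=\pm\lambda^*+o(1)$, and (4.7) gives $\angle(U_1,U_N)\to\pi/2$.

Let $q=\lceil\ell\rceil$. By (4.9), the squares of $\angle(U_1,U_q)$ and $\angle(U_p,U_N)$ are $O(\ell^{-1}\ln\ell)$. Thus $\angle(U_q,U_p)\to\pi/2$. Applying (4.9) to this last pair gives $\ell\varepsilon_p\ge\pi^2/2-o(1)$. Since $k^2e_{k-p}=t^2\varepsilon_p$,
$$\ell X_2\ge\frac{3\pi^2}8-o(1).\tag{4.10}$$

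Adding (4.8) and (4.10) gives $\ell X\ge91\pi^2/72-o(1)=3\gamma/2-o(1)$, which contradicts (4.3). □

## 5. Planar problems that match the upper bound

We construct a trajectory backward in time and apply Lemma 2.2. Identify $\mathbb R^2$ with $\mathbb C$, and write $\mathrm i$ for the imaginary unit. Throughout this section $k$ is large, and
$$\mu=\max\{2,1/L\},\qquad\ell=\ln k,\qquad N=\lfloor k/\ell^2\rfloor,\qquad p=k-N.$$
Implied constants depend only on $\mu$.

### 5.1. A reduction of the interpolation conditions

Given $z_0$ and $g_0,\dots,g_k$, define
$$z_j=z_{j-1}+g_j,\qquad F_0=\tfrac\mu2|g_0|^2,\qquad F_j=F_{j-1}+\tfrac34|g_j|^2+\tfrac14|g_{j-1}|^2.$$
Add the triple $(z_*,g_*,F_*)=(0,0,0)$. Up to a translation, $z_j$ will be $\lambda^{k-j}$ and $z_*$ will be $\lambda^*$. With $y_j=z_j-\mu g_j$ and $H_j=F_j-\frac\mu2|g_j|^2$, the quantity in (2.3) becomes
$$Q(l,j)=H_l-H_j-\langle g_j,y_l-y_j\rangle.\tag{5.1}$$

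**Lemma 5.1.** *Suppose that*
$$|g_j|^2-|g_{j-1}|^2\ge2\mu^2|g_j-g_{j-1}|^2\qquad(1\le j\le k).\tag{5.2}$$
*Then $Q(l,j)\ge0$ whenever $0\le j\le l\le k$ or $j=*$. Moreover, for $1\le j\le k$ and every $l$, including $l=*$,*
$$Q(l,j)\ge Q(l,j-1)+\langle g_j-g_{j-1},y_{j-1}-y_l\rangle.\tag{5.3}$$

*Proof.* Let $l\ge1$, and let $j<l$ or $j=*$. Then $|g_j|\le|g_{l-1}|$, and
$$\begin{aligned}Q(l,j)-Q(l-1,j)&=\tfrac34|g_l|^2+\tfrac14|g_{l-1}|^2-\langle g_j,g_l\rangle-\tfrac\mu2\big(|g_l-g_j|^2-|g_{l-1}-g_j|^2\big)\\&\ge\tfrac12|g_l-g_j|^2+\tfrac14\big(|g_l|^2-|g_{l-1}|^2\big)-\mu|g_l-g_j|\,|g_l-g_{l-1}|.\end{aligned}$$
This is nonnegative by (5.2). Since $Q(j,j)=Q(0,*)=0$, the first assertion follows.

By (5.1), the two sides of (5.3) differ by
$$Q(j-1,j)=\tfrac14(|g_j|^2-|g_{j-1}|^2)-\tfrac\mu2|g_j-g_{j-1}|^2,$$
which is nonnegative by (5.2) and $\mu\ge1$. □

### 5.2. The final rotation and the straight segment

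Put
$$\tau_j=j+\mu^2,\qquad h_j=\sum_{l=1}^j\frac1{\tau_l},\qquad\omega_0=\frac\pi{2h_N},\qquad\omega=\omega_0\sqrt{1+4\omega_0},$$
and define
$$g_j=\sqrt{1+2\omega^2h_j}\;e^{\mathrm i\omega_0h_j}\quad(0\le j\le N),\qquad g_j=g_N\quad(N<j\le p).$$
Thus $g_0=1$ and $g_N=\mathrm i\Gamma$. Since $h_N=\ell-2\ln\ell+O(1)$,
$$\Gamma=1+\frac{\pi^2}{4\ell}+o(1/\ell).\tag{5.4}$$
Finally, take $z_0=D:=\Gamma k/\sqrt3$.

**Lemma 5.2.** *Condition (5.2) holds for $1\le j\le p$. Also, $Q(l,j)\ge0$ if $0\le j\le N$ and either $l<j$ or $l=*$.*

*Proof.* For $1\le j\le N$, separating the changes in modulus and argument gives
$$\tau_j^2|g_j-g_{j-1}|^2\le\omega^4+\Gamma^2\omega_0^2=\omega^4+\omega_0^2+\pi\omega_0\omega^2\le\omega^2.$$
The last step holds for small $\omega_0$ because $\pi<4$. As $|g_j|^2-|g_{j-1}|^2=2\omega^2/\tau_j$ and $\tau_j\ge\mu^2$, condition (5.2) follows. It is trivial for $N<j\le p$.

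Fix $l<j\le N$ and put $t_q=h_j-h_q$ for $q\le j$. Then $|g_j|^2-|g_q|^2=2\omega^2t_q$ and $|g_j-g_q|\le\omega t_q$. Hence
$$\begin{aligned}Q(l,j)+\tfrac\mu2|g_l-g_j|^2&=\sum_{q=l+1}^j\Big(\langle g_j,g_q\rangle-\tfrac34|g_q|^2-\tfrac14|g_{q-1}|^2\Big)\\&\ge\frac{\omega^2}2\sum_{q=l+1}^j(t_q+t_{q-1}-t_q^2).\end{aligned}$$
Since $t_{q-1}-t_q=1/\tau_q$,
$$t_q+t_{q-1}-t_q^2\ge t_q+t_{q-1}-t_{q-1}^2=\tau_{q-1}t_{q-1}^2-\tau_qt_q^2.$$
Telescoping gives $Q(l,j)\ge\frac12\omega^2(\tau_l-\mu)t_l^2\ge0$.

Lastly, $H_*=H_0=0$, so $Q(*,j)=Q(0,j)+\langle g_j,y_0\rangle$. This is nonnegative because $y_0=D-\mu>0$ and $\operatorname{Re}g_j\ge0$. □

For $j\le N$ we have $y_j=D+O(N)$, so $\arg y_j=O(\ell^{-2})$. From $j=N$ to $j=p$, the point $y_j$ moves vertically upward and its argument increases. At the end of this segment,
$$y_p=2De^{\mathrm i\pi/3}(1+O(\ell^{-2})),\qquad\frac{g_p}{y_p}=\frac{\sqrt3}{2k}e^{\mathrm i\pi/6}(1+o(1)).\tag{5.5}$$

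### 5.3. The initial rotation

For $j\ge p$, write
$$g_j/y_j=\xi_j+\mathrm i\eta_j,\qquad\rho_j=|y_j|/|y_p|,\qquad J_j=\rho_j^2\eta_j.$$
Thus $J_j$ is a normalized angular momentum, and we shall prescribe its values. By (5.5), $\xi_p$ and $\eta_p$ are positive and of order $1/k$. Set
$$\Omega=\frac{2\pi}{3\ell},\qquad T_p=\frac\Omega{\eta_p},\qquad T_j=\max\Big\{\frac{T_{j-1}}{1+\mu^{-2}},\ k-j+\mu^2\Big\}\quad(p<j\le k).$$
The number $T_p$ is of order $k/\ell$, so it exceeds $N+\mu^2$. Checking the two cases in the maximum gives
$$T_{j+1}+1\le T_j\le(1+\mu^{-2})T_{j+1}.\tag{5.6}$$
Since $T_p/N=O(\ell)$, the second entry attains the maximum after $O(\ln\ell)$ steps, and it continues to do so thereafter. Therefore
$$\sum_{j=p}^{k-1}T_j^{-1}=\ln N+O(1),\qquad\sum_{j=p}^kT_j^{-2}=O(1).\tag{5.7}$$
For $p\le j<k$, define
$$g_{j+1}=g_j+\mathrm i\varepsilon_jy_j,\qquad\varepsilon_j=\eta_j\,\frac{T_j/T_{j+1}-1}{1+\mu\xi_j}.\tag{5.8}$$

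**Lemma 5.3.** *The recursion (5.8) is well defined, satisfies (5.2), and makes $\arg y_j$ increasing for $p\le j\le k$. Moreover, $\xi_k=O(\ell^{-2})$, $\eta_k=O(\ell^{-1})$, and*
$$1\le\rho_k\le1+\frac{4\pi^2}{9\ell}+O(\ell^{-2}),\qquad\arg y_k=\pi-\frac{4\pi\ln\ell}{3\ell}+O(\ell^{-1}).\tag{5.9}$$

*Proof.* We show by induction that $\xi_j\ge0$, $\rho_j\ge1$ and $J_j=\Omega/T_j$. These hold at $j=p$. If they hold at $j$, then (5.6) gives $0\le\varepsilon_j\le\eta_j/\mu^2$. Put
$$\eta_j^+=\eta_j+\varepsilon_j,\qquad\eta_j^-=\eta_j-(\mu-1)\varepsilon_j>0.$$
The definitions yield
$$g_{j+1}=y_j(\xi_j+\mathrm i\eta_j^+),\qquad y_{j+1}=y_j(1+\xi_j+\mathrm i\eta_j^-).\tag{5.10}$$
Thus the argument increases and $\rho_{j+1}\ge\rho_j(1+\xi_j)$. Taking real and imaginary parts of $\overline{y_{j+1}}\,g_{j+1}/|y_p|^2$ gives
$$\rho_{j+1}^2\xi_{j+1}=\rho_j^2\big((1+\xi_j)\xi_j+\eta_j^-\eta_j^+\big),\qquad J_{j+1}=J_j+\rho_j^2(1+\mu\xi_j)\varepsilon_j=\frac\Omega{T_{j+1}}.\tag{5.11}$$
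This completes the induction. Condition (5.2) holds because
$$|g_{j+1}|^2-|g_j|^2\ge2\eta_j\varepsilon_j|y_j|^2\ge2\mu^2\varepsilon_j^2|y_j|^2.$$

Next, $\rho_j^2\eta_j^-\le J_j$ and $\rho_j^2\eta_j^+\le J_{j+1}$. By (5.11) and (5.6),
$$\rho_{j+1}\xi_{j+1}-\rho_j\xi_j\le J_jJ_{j+1}\le\Omega(J_{j+1}-J_j).$$
Hence $\rho_j\xi_j\le\xi_p+\Omega J_j$. In particular, $\xi_j=O(\ell^{-2})$ and $\eta_j\le J_j=O(\ell^{-1})$, uniformly in $j$. By (5.10),
$$\rho_{j+1}-\rho_j\le\rho_j\xi_j+\tfrac12\rho_j\eta_j^2\le\xi_p+\Omega J_j+\tfrac12J_j^2.$$
Summing with (5.7) gives $\rho_k\le1+O(N/k)+\Omega^2(\ln N+O(1))$, which implies the first part of (5.9).

The increment of the argument is $\arctan(\eta_j^-/(1+\xi_j))$, which is at most $J_j$. Once $T_j=k-j+\mu^2$, we have $\varepsilon_j\le\eta_j/T_{j+1}$, so the increment is at least
$$(1-O(1/\ell))(1-\mu/T_{j+1})J_j.$$
The earlier indices contribute only $O(\ln\ell/N)$ to $\sum J_j$. By (5.7), the total increment is therefore $\Omega\ln N+O(1/\ell)$. Together with (5.5), this gives the second part of (5.9). □

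### 5.4. The exact asymptotics

**Theorem 5.1.** *Fix $L>0$ and $\beta\in(0,2/L)$. For the method (1.2), each of $\mathcal E_k$ and $\mathcal C_k$ equals*
$$\frac{3\sqrt3}{4\beta k}\Big(1-\frac{91\pi^2}{108\ln k}+o\Big(\frac1{\ln k}\Big)\Big)\qquad(k\to\infty).$$
*This remains true if the suprema in (1.3) are restricted to problems with two variables and two equality constraints.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound, we first verify (2.3) for the data above. By Lemmas 5.1–5.3, the remaining pairs have $j>N$ and either $l<j$ or $l=*$. By induction on $j$, it suffices to show that the inner product in (5.3) is nonnegative for these pairs.

This inner product vanishes if $j\le p$. By (5.8), it also vanishes if $j>p$ and $l=*$. In the remaining case it equals
$$\varepsilon_{j-1}|y_{j-1}||y_l|\sin(\arg y_{j-1}-\arg y_l).$$
The arguments are $O(\ell^{-2})$ up to index $N$. They then increase, pass through $\pi/3+o(1)$ at index $p$, and by (5.9) end below $\pi-\ell^{-1}$. The difference of arguments thus lies in $[0,\pi]$, and (2.3) follows.

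Translate all points by $-z_k$, which leaves $Q$ unchanged, and apply Lemma 2.2. The resulting problem has $1/\sigma\le L$, and $\lambda^*=-z_k$ is an optimal multiplier because $g_*=0$. Its Uzawa iterates are $\lambda^j=z_{k-j}-z_k$ for $0\le j\le k$. Since $\nabla F(\lambda^k)=g_0=1$ and $F(\lambda^k)-F(\lambda^*)=\mu/2$,
$$-\langle\lambda^k,Ax^k-b\rangle=D-\operatorname{Re}z_k,\qquad f(x^k)-f(x^*)=D-\operatorname{Re}z_k-\frac\mu2.$$
Now $z_k=y_k(1+\mu\xi_k+\mathrm i\mu\eta_k)$. By (5.5) and Lemma 5.3,
$$|z_k|=2D\rho_k(1+O(\ell^{-2})),\qquad\arg z_k=\pi+O(\ell^{-1}\ln\ell).$$
So, for this problem, $k$ times either ratio in (1.3) equals
$$\frac{\sqrt3}{4\Gamma}\cdot\frac{1+2\rho_k}{\rho_k^2}\,(1+o(1/\ell))=\frac K\Gamma\Big(1-\frac43(\rho_k-1)+o(1/\ell)\Big).$$
By (5.4) and (5.9), this is at least
$$K\Big(1-\Big(\frac14+\frac{16}{27}\Big)\frac{\pi^2}\ell+o(1/\ell)\Big)=K\Big(1-\frac\gamma\ell+o(1/\ell)\Big).\qquad\square$$

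*Remark 5.1.* The step-size test of [12] is
$$\beta|\langle\lambda^j-\lambda^{j+1},A(x^j-x^{j+1})\rangle|\le\tfrac12\|\lambda^j-\lambda^{j+1}\|^2.$$
Because $\mu\ge2$, it holds at every step of our examples. The lower bound therefore applies to Algorithm 1 of [12] whenever an accepted step size is kept unchanged.

## 6. The objective error of accelerated Uzawa methods

With a constant step size and $\tilde\lambda^0=\lambda^0=0$, Algorithms 2A and 2B of [12] take the form
$$\tilde\lambda^k=P_\Lambda[\lambda^{k-1}+\beta(Ax^{k-1}-b)],\qquad\lambda^k=\tilde\lambda^k+\alpha_k(\tilde\lambda^k-\tilde\lambda^{k-1}),\tag{6.1}$$
with primal iterates $\tilde x^k=x(\tilde\lambda^k)$ and $x^k=x(\lambda^k)$. In both, $\alpha_k\in[0,1]$ and $k(1-\alpha_k)$ has a finite limit. The following example places a change of curvature just ahead of the current iterate. Overshooting of this kind is used for long gradient steps in [7].

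**Theorem 6.1.** *Let $0<\beta\le1/L$ and $\alpha_k\in[0,1]$, and suppose that $k(1-\alpha_k)\to a<\infty$. For every large $k$, there is a one-variable problem in $\mathcal P_L$ on which (6.1) gives*
$$f(x^k)-f(x^*)\ge(2-o(1))\frac{L|\lambda^*|^2}k,$$
*and another on which it gives*
$$f(\tilde x^{k+1})-f(x^*)\ge\Big(\frac2{1+\beta L}-o(1)\Big)\frac{L|\lambda^*|^2}k.$$
*In both problems, $\lambda^*\ne0$.*

*Proof.* Define $u_1=1$ and $u_{j+1}=1+\alpha_ju_j$. The differences $\delta_j=u_j-j/(1+a)$ satisfy $\delta_{j+1}=\alpha_j\delta_j+o(1)$, so $u_j\sim j/(1+a)$. Put $c=u_1+\dots+u_k$ and $V=u_{k+1}-1$. Then $V\sim2c/k$ and $V\to\infty$.

For $B>1$, take
$$f(x)=cx+\frac{x^2}{2L},\qquad\mathcal X=[0,B],$$
with the constraint $-x=-1$. Then $x^*=1$, $\lambda^*=c+1/L\sim c$, and
$$x(\lambda)=\min\{B,L\max\{\lambda-c,0\}\}.$$
By induction, $\tilde\lambda^j=u_1+\dots+u_j$ and $x^{j-1}=\tilde x^j=0$ for $1\le j\le k$. Hence $\lambda^k=c+V$.

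If $B=LV$, then $x^k=B$. If $B=LV/(1+L)$, then again $x^k=B$, so $\tilde\lambda^{k+1}=c+V+1-B$ and $\tilde x^{k+1}=B$. Since $f(B)-f(1)\ge c(B-1)$, both claims follow. □

*Remark 6.1.* In these examples $x^{j-1}=\tilde x^j$ at every step used, so the test of [12] never reduces the step size. For $\beta=1/L$, Theorems 3.1 and 6.1 show that the extrapolated iterate $x^k$ of (6.1) has an asymptotically larger worst-case objective error than the plain Uzawa iterate, because $2>K$. These statements concern last iterates only. Weighted primal averages of the accelerated method attain $O(1/k^2)$; see [9].

## 7. Conclusions and future work

For the Uzawa method with zero initial multiplier and any fixed step size in $(0,2/L)$, we have found the first two terms of the worst-case objective error and of the worst-case complementarity residual. The leading constant is $3\sqrt3/4$. It is approached only logarithmically, because a nearly extremal trajectory must perform two rotations, each spread over about $\ln k$ time scales.

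Three questions remain open. Theorem 6.1 gives only lower bounds for the constants of the accelerated methods. Our upper bounds do not cover variable step sizes that are restricted only by the test of [12]. Finally, the examples of Section 5 use nonsmooth objectives, and the worst case may be smaller for quadratic programs such as the box-constrained deblurring model in [12].
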